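# HOW MUCH MUST DISTRIBUTIONAL CONTROL CHATTER? A TIGHT STATE-FREE BOUND, AND CONVERGENCE WITH CONTINUOUS ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When optimal actions tie, greedy distributional control can chatter between return distributions forever. Vanishing-temperature softmax policies restore convergence for discrete actions, but convergence alone does not limit how much chattering occurs on the way. We determine how much is necessary. With effective horizon $H$ and $A$ actions, the least worst-case distance that the occupancy measure must travel over an infinite run is $\Theta(H^2\log A)$ in total variation. The same holds for the return distribution of an episodic problem. The upper bound is independent of the state space, the action gaps and the number of iterations. It bounds the total 1-Wasserstein movement by $O(H^3\log A)$, and it can be attained from samples at a nearly minimax rate. The lower bound applies to every consistent sampling algorithm. In contrast, learning the return law of the uniform optimal policy, as softmax annealing does, forces movement polynomial in the number of states. With continuous actions, softmax annealing can fail to converge under any cooling schedule. We show that a frozen, vanishing random reward gives almost-sure convergence in every compact MDP with weakly continuous kernels.

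## 1 INTRODUCTION

Distributional reinforcement learning estimates the law of the discounted return (Bellemare et al., 2017; 2023). In control this law is an unstable target. Actions with equal means may have very different laws, so a negligible change in the value estimates can move the learned distribution a long way.

Double distributional value iteration (DDVI; Anonymous, 2026) treats this chattering with a homotopy. It evaluates a softmax of auxiliary value estimates and cools the temperature to zero. In tabular MDPs its iterates approach the return law of the policy that is uniform over optimal actions.

That guarantee does not say that training is stable. A tie cannot be told from a tiny gap until the estimates are accurate enough, and each gap that is resolved may move the distribution again. A large MDP can have gaps at many scales. The natural measure of chattering is therefore the *length* of the run, such as $\sum_t W_1(\eta_t,\eta_{t-1})$. A run of length $\ell$ makes at most $\ell/\varepsilon$ successive moves of size $\varepsilon$. Can the length be bounded regardless of the states and the gaps?

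It can, by a homotopy with two features. First, each action carries a penalty that never decreases. Second, the penalties are propagated by a soft Bellman equation whose horizon is *twice* that of the rewards. Every movement of the policy, including its effect on the states visited later, is then paid for by an increase in one bounded potential.

Write $H=1/(1-\gamma)$, and let $A$ be the number of actions. The paper makes three contributions.

1. **The minimax amount of chattering is $\Theta(H^2\log A)$.** We attain this length on arbitrary state spaces (Theorem 1), and from samples in tabular MDPs (Theorem 2). No consistent sampling algorithm does better (Theorem 3).
2. **The uniform optimal policy is an unstable target.** For $\gamma>2/3$, learning its return law forces Wasserstein length $\Omega(|\mathcal S|^{\log_2(3\gamma/2)})$ with only two actions. This covers DDVI under every convergent schedule (Theorem 4).
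3. **Distributional control can converge with continuous actions.** No softmax schedule achieves this in general (Proposition 1). A randomly perturbed homotopy does, even for deterministic dynamics, and its limit is the return law of a stationary optimal policy (Theorem 5).

## 2 RELATED WORK

**Distributional RL.** Bellemare et al. (2017) exhibited non-convergence in control, and Rowland et al. (2018) proved convergence when the optimal policy is unique. Oscillation can occur under every greedy rule; a recent example is in Appendix A.1 of arXiv:2612.18265.

**Movement costs.** Schaul et al. (2022) documented policy churn in deep RL. Low-switching algorithms bound the number of policy changes, with bounds that grow with the number of states and episodes (Qiao et al., 2022). Bounds for chasing nested convex bodies depend on the dimension (Bubeck et al., 2020). The conditional-entropy method of Coester & Lee (2019) treats trees without chance nodes, with bounds that depend on the number of leaves.

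**Borrowed tools.** Lemma 2 is the familiar stability property of exponential weights (Blum & Burch, 2000; Geulen et al., 2010). The soft Bellman equation comes from maximum causal entropy (Ziebart et al., 2010). Our lower bound adapts the recursion $C\mapsto C+\Omega(\sqrt C)$ of Bubeck et al. (2023). Here random transitions create the switching cost, and a halving scheme adds the factor $\log A$. The variance estimate in Appendix B follows Azar et al. (2013). Theorem 5 uses the idea that generic perturbations make optimal measures unique (Mañé, 1996). Li et al. (2020) used random rewards to break ties in tabular MDPs.

**Vanishing-temperature homotopy.** The closest works are DDVI and Jhaveri et al. (2025). The latter allow continuous states, but their convergence theorem for return distributions assumes discrete actions. Their policy theorem requires the reference policy to put uniformly positive mass on the maximizers. With a uniform reference both methods select the uniform optimal policy, and neither bounds the length of its path.

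## 3 ALGORITHM

### 3.1 Preliminaries

#### 3.1.1 Markov Decision Processes

An MDP has a standard Borel state space $\mathcal S$, an action set $\mathcal A$ and a discount $\gamma\in(0,1)$. The pair $(s,a)$ generates $(R,s')\sim P^R_{s,a}\otimes P_{s,a}$, where $R\in[0,1]$ has mean $r(s,a)$. Except in the continuous-action results, $2\le A=|\mathcal A|<\infty$. We call the MDP *episodic* if, from every state and under every policy, rewards vanish at all times $k>H-1$.

We write $Pf(s,a)=\int f\,dP_{s,a}$, $f_\pi(s)=\int f(s,a)\,\pi(da\mid s)$ and $P^\pi f=(Pf)_\pi$. Unmarked norms are supremum norms. The action gap is $\Delta(s,a)=V^*(s)-Q^*(s,a)$, so that
$$V^*-V^\pi=(I-\gamma P^\pi)^{-1}\Delta_\pi .$$

The return laws of $\pi$ are $\eta^\pi(s)$ and $\eta^\pi(s,a)$. Its normalized discounted state–action occupancy from $s$ is $d^\pi_s$. The distributional Bellman operator $\mathcal T^\pi$ is a $\gamma$-contraction in the maximal Wasserstein distance $\overline W_1$, with fixed point $\eta^\pi$. All distribution estimates are supported on $[0,H]$.

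#### 3.1.2 Measuring Chattering

We use three distances between policies:
$$\rho^{\rm occ}_s=\mathrm{TV}(d^\pi_s,d^{\pi'}_s),\qquad \rho^{W}_s=\tfrac1H W_1\big(\eta^\pi(s),\eta^{\pi'}(s)\big),\qquad \rho^{\rm ret}_s=\tfrac1e\mathrm{TV}\big(\eta^\pi(s),\eta^{\pi'}(s)\big).$$
The third is used only in episodic MDPs. The *length* of a run in one of these distances is
$$\mathrm{Len}_s=\sum_{t\ge1}\rho_s(\pi_t,\pi_{t-1}).$$
By Lemma 1, each distance is at most the *churn*
$$\mathrm{Ch}_s(\pi,\pi')=\mathbb E^{\pi}_s\sum_{k\ge0}\gamma^k\,\mathrm{TV}\big(\pi(\cdot\mid s_k),\pi'(\cdot\mid s_k)\big).$$

### 3.2 Ratcheted Distributional Value Iteration

Put $\beta=(1+\gamma)/2$, so that $1-\beta=\beta-\gamma=1/(2H)$. Define
$$\operatorname{smin}L(s)=-\log\Big(\frac1A\sum_a e^{-L(s,a)}\Big).$$

**Planning version.** The inputs are bounded measurable estimates $Q_t$ from any auxiliary method, and temperatures $\lambda_t>0$. Starting from $c_0=L_0=0$, update the penalties by
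$$g_t(s,a)=\max_bQ_t(s,b)-Q_t(s,a),\qquad c_t=\max\{c_{t-1},\,g_t/\lambda_t\}.\tag{1}$$
Propagate them in one of two ways:
$$\text{solved form: }L_t=c_t+\beta P\operatorname{smin}L_t,\qquad\text{incremental form: }L_t=c_t+\beta P\operatorname{smin}L_{t-1}.\tag{2}$$
The solved form is the fixed-point equation of a monotone $\beta$-contraction. In both forms, set
$$U_t=\operatorname{smin}L_t,\qquad \pi_t(a\mid s)=A^{-1}e^{U_t(s)-L_t(s,a)}.\tag{3}$$
The solved form reports $\pi_t$ and $\eta^{\pi_t}$. The incremental form uses one backup per iteration and reports $\eta_t=\mathcal T^{\pi_t}\eta_{t-1}$. The reported laws use the original rewards and discount.

**Sample-based version.** Let $S=|\mathcal S|<\infty$, and set
$$n_t=4^t\big\lceil16H^2\log(2^SSAH^4)\big\rceil,\qquad \varepsilon_t=\log(2SA)\sqrt{H^3/n_t},\qquad \lambda_t=t^2\varepsilon_t/H .$$
In round $t\ge1$, draw $n_t$ samples at each pair and form the empirical model $(\hat r_t,\hat P_t)$. Let $Q_t$ be its optimal action value. Apply (1), the solved form of (2) with $\hat P_t$ in place of $P$, and (3). Call the result $\hat\pi_t$, and let $\hat\pi_0$ be uniform.

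**Continuous-action version.** Let $\mathcal S$ and $\mathcal A$ be compact metric spaces. Fix a sequence $(\phi_i)_{i\ge1}$ that is dense in the unit ball of $C(\mathcal S\times\mathcal A)$. Draw independent $\omega_i\sim\mathrm{Unif}[-1,1]$ once, and put $\phi=\sum_i2^{-i}\omega_i\phi_i$. From $Q_0=0$, iterate
$$Q_t=r+\lambda_t\phi+\gamma P\max_aQ_{t-1}(\cdot,a),\qquad \eta_t=\mathcal T^{\pi_t}\eta_{t-1},\tag{4}$$
where $\pi_t$ is any Borel greedy policy for $Q_t$. The operator $\mathcal T^{\pi_t}$ uses the unperturbed rewards.

## 4 THEORETICAL ANALYSIS

### 4.1 Analysis of the planning version

**Theorem 1.** *Suppose $\|Q_t-Q^*\|\le\kappa\lambda_t$ for all $t\ge1$.*

*(a) The solved form satisfies, for every $s$ and each of the three distances,*
$$\mathrm{Len}_s\le\sum_{t\ge1}\mathrm{Ch}_s(\pi_t,\pi_{t-1})\le4H^2(\log A+2\kappa).$$
*Moreover, $\|V^*-V^{\pi_t}\|\le2H(\log A+3\kappa)\lambda_t$.*

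*(b) The incremental form satisfies, for every $\eta_0$ and every $(s,a)$,*
$$\sum_{t\ge1}W_1\big(\eta_t(s,a),\eta_{t-1}(s,a)\big)\le H^2+4H^3(\log A+2\kappa).$$

*(c) If $\lambda_t\to0$, then in either form $\pi_t$ converges pointwise to a stationary policy $\pi_\infty$ whose support is exactly the set of optimal actions. The reported laws converge pointwise in $W_1$ to $\eta^{\pi_\infty}$.*

Value iteration from zero with $\lambda_t=H\gamma^t$ gives $\kappa=1$. The estimates may also come from function approximation, and their errors may be adversarial. The ratio of error to temperature need only be bounded, whereas the analysis of DDVI requires it to vanish.

### 4.2 Analysis of the sample-based version

**Theorem 2.** *In every tabular MDP, for every $s$, each of the three distances and every $t\ge1$,*
$$\mathbb E\,\mathrm{Len}_s=O(H^2\log A),\qquad \mathbb E\|V^*-V^{\hat\pi_t}\|=O(t^2\varepsilon_t\log A),$$
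*with absolute constants. Almost surely, $\hat\pi_t$ converges to an optimal policy and $\eta^{\hat\pi_t}$ converges to its return law.*

Since $t\le\log n_t$, the error is $\tilde O(\sqrt{H^3/n_t})$. Up to logarithms, this is the minimax rate without any stability requirement (Azar et al., 2013; Sidford et al., 2018).

### 4.3 Lower bounds

We consider families $\{M_\theta\}$ of tabular MDPs with a start state $s_0$, in which $\theta$ only sets the parameters of Bernoulli rewards. A procedure is *regular* if, for each $t$, the law of its $t$-th output is weakly continuous in $\theta$.

Any algorithm that sees $\theta$ only through boundedly many samples per iteration is regular, because its output probabilities are polynomials in $\theta$. It may know everything else about the family. The planning version of DDVI is also regular.

A procedure is *consistent* if $V^{\pi_t}(s_0)\to V^*(s_0)$ in probability for every $\theta$. No rate is required.

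**Theorem 3.** *For all $H\ge2$ and $A\ge2$ there is a family of episodic MDPs with $(AH)^{O(H)}$ states on which every regular consistent procedure has, for some $\theta$,*
$$\mathbb E_\theta\,\mathrm{Len}_{s_0}\ge10^{-5}H^2\log A$$
*in both $\rho^{\rm occ}$ and $\rho^{\rm ret}$.*

Theorems 2 and 3 together give the main result.

**Corollary 1 (Minimax chattering).** *For $H,A\ge2$, the least worst-case expected length of a regular consistent procedure is $\Theta(H^2\log A)$. This holds for occupancy measures over all tabular MDPs, and for return distributions in total variation over episodic tabular MDPs.*

Prescribing the uniform optimal policy as the limit is far more expensive.

**Theorem 4.** *Let $\gamma>2/3$ and $h\ge1$. There is a family with two actions, $2^h+3$ states and a pair $(s_0,a_0)$ with the following property. Suppose a regular procedure outputs laws $\eta_t(s_0,a_0)$ that, for every $\theta$, converge in probability in $W_1$ to the return law of the uniform optimal policy. Then for some $\theta$,*
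$$\mathbb E_\theta\sum_{t\ge1}W_1\big(\eta_t(s_0,a_0),\eta_{t-1}(s_0,a_0)\big)\ge\tfrac1{10}(3\gamma/2)^h .$$

### 4.4 Analysis of the continuous-action version

Theorem 3 rules out a bound on occupancy length that is uniform over action sets. For softmax policies, convergence itself fails. This is an instance of the known non-convergence of zero-temperature Gibbs measures (van Enter & Ruszel, 2007).

**Proposition 1.** *For every positive sequence $\lambda_t\to0$ there is a three-state MDP with $\mathcal A=[-1,1]$ and $W_1$-Lipschitz reward laws in which $\eta_t=\mathcal T^{\pi_t}\eta_{t-1}$ does not converge when $\pi_t(da\mid s)\propto e^{Q^*(s,a)/\lambda_t}da$.*

Let $Q^\lambda$ and $V^\lambda$ be the optimal values for the reward $r+\lambda\phi$.

**Theorem 5.** *Let $\mathcal S$ and $\mathcal A$ be compact metric spaces, and let $P_{s,a}$ and $P^R_{s,a}$ be weakly continuous in $(s,a)$. Let $\lambda_t\downarrow0$ and $\eta_t=\mathcal T^{\pi_t}\eta_{t-1}$, where the policies satisfy*
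$$\big\|V^{\lambda_t}-(Q^{\lambda_t})_{\pi_t}\big\|=o(\lambda_t).\tag{5}$$
*There are deterministic stationary optimal policies $\pi^\omega$, depending only on the MDP and $\phi$, such that for every $(s,a)$,*
$$W_1\big(\eta_t(s,a),\eta^{\pi^\omega}(s,a)\big)\to0\quad\text{almost surely}.$$
*If $P_{s,a}$ is continuous in total variation, then $\overline W_1(\eta_t,\eta^{\pi^\omega})\to0$ almost surely. Iteration (4) satisfies (5) whenever $\lambda_{t-1}/\lambda_t\to1$.*

The theorem assumes nothing about gaps, uniqueness, or the shape of the sets of optimal actions.

## 5 CONCLUSION

The unavoidable amount of chattering is $\Theta(H^2\log A)$, whatever the size of the state space. Attaining it requires giving up the uniform optimal policy as the limit. With continuous actions, convergence remains possible once the softmax is replaced by a frozen random perturbation.

Several limitations remain. Tightness is proved in total variation, and the exponent of $H$ in the Wasserstein bound may not be optimal. The instances in Theorem 3 have exponentially many states and very widely separated gaps. Theorem 1 needs uniform control of the value error, Theorem 2 has a burn-in of $\tilde O(H^2S)$ samples per pair, and Theorem 5 gives no rate. We report no experiments.

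## REFERENCES

Anonymous. Resolving non-convergence in distributional control: A homotopy approach with double distributional value iteration. Under review at ICLR 2027, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

S. Bubeck, C. Coester, and Y. Rabani. The randomized k-server conjecture is false! *STOC*, 2023.

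C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. *COLT*, 2019.

*Distributional reinforcement learning via Bellman-closed statistics*. arXiv:2612.18265, 2026.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

Y. Jhaveri, H. Wiltzer, P. Shafto, M. G. Bellemare, and D. Meger. Convergence theorems for entropy-regularized and distributional reinforcement learning. *NeurIPS*, 2025.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.

R. Mañé. Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity*, 1996.

D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.

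M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.

T. Schaul, A. Barreto, J. Quan, and G. Ostrovski. The phenomenon of policy churn. *NeurIPS*, 2022.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

A. C. D. van Enter and W. M. Ruszel. Chaotic temperature dependence at zero temperature. *Journal of Statistical Physics*, 2007.

B. D. Ziebart, J. A. Bagnell, and A. K. Dey. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.

## A PROOF FOR THE PLANNING VERSION

### A.1 Supporting lemmas

**Lemma 1.** *Each of the three distances satisfies $\rho_s(\pi,\pi')\le\mathrm{Ch}_s(\pi,\pi')$.*

*Proof.* Run both policies from $s$. Couple their actions maximally, and share rewards and transitions, until the first time $\tau$ at which the actions differ. Then
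$$\Pr(\tau=k)\le\mathbb E^\pi_s\,\mathrm{TV}\big(\pi(\cdot\mid s_k),\pi'(\cdot\mid s_k)\big),$$
so $\mathbb E\gamma^\tau\le\mathrm{Ch}_s$. The occupancies differ by at most $(1-\gamma)\sum_k\gamma^k\Pr(\tau\le k)=\mathbb E\gamma^\tau$. The returns differ by at most $H\gamma^\tau$. In an episodic MDP they are equal unless $\tau\le H-1$. That event has probability at most $e\,\mathbb E\gamma^\tau$, because $\gamma^{H-1}\ge1/e$. □

**Lemma 2.** *Let $L\ge L'$ be vectors in $\mathbb R^{\mathcal A}$, and define $(U,\pi)$ and $(U',\pi')$ by (3). Then $u=U-U'$ satisfies $\mathrm{TV}(\pi,\pi')\le u$ and $(L-L')_\pi\le u$.*

*Proof.* We have $u\ge0$ and $\pi'(a)=\pi(a)e^{L(a)-L'(a)-u}$. Hence $\pi'\ge e^{-u}\pi$, and $\mathrm{TV}(\pi,\pi')\le1-e^{-u}\le u$. Summing the identity over $a$ and applying Jensen's inequality gives the second claim. □

**Lemma 3 (Potential bound).** *For any bounded penalties $0=c_0\le c_1\le\cdots$, the solved form satisfies:*

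1. *$L_t$ is nondecreasing in $t$, and $\sum_{t\le T}\mathrm{Ch}_s(\pi_t,\pi_{t-1})\le2H\,U_T(s)$;*
2. *$U_t\le(I-\beta P^\pi)^{-1}\big(\log A+(c_t)_\pi\big)$ for every stationary $\pi$;*
3. *$(I-\gamma P^{\pi_t})^{-1}(c_t)_{\pi_t}\le U_t$.*

*Proof.* The fixed point in (2) is monotone in the penalty, so $L_t\ge L_{t-1}\ge0$. Put $u_t=U_t-U_{t-1}\ge0$. Then $L_t-L_{t-1}\ge\beta Pu_t$, and Lemma 2 gives, at every state,
$$\mathrm{TV}(\pi_t,\pi_{t-1})\le u_t,\qquad \beta P^{\pi_t}u_t\le u_t .$$
Therefore
$$\mathrm{Ch}_s(\pi_t,\pi_{t-1})\le\sum_{k\ge0}\gamma^k(P^{\pi_t})^ku_t(s)\le u_t(s)\sum_{k\ge0}(\gamma/\beta)^k\le2H\,u_t(s).$$
This is the step that needs $\beta>\gamma$. Summing over $t$ proves part 1.

For every $a$ we have $U_t(s)\le\log A+L_t(s,a)$. Averaging under $\pi$ and iterating proves part 2.

Finally, $U_t-(L_t)_{\pi_t}=\sum_a\pi_t\log(A\pi_t)\ge0$. Since $U_t\ge0$, this gives $U_t\ge(c_t)_{\pi_t}+\gamma P^{\pi_t}U_t$, and iterating proves part 3. □

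### A.2 Proof of Theorem 1

The hypothesis gives $|g_t-\Delta|\le2\kappa\lambda_t$. Hence $c_t\le2\kappa$ on optimal actions. Apply $U_t(s)\le\log A+L_t(s,a)$ at an optimal action. In either form this yields
$$0\le U_t\le\bar U:=2H(\log A+2\kappa).$$

**(a)** The length bound follows from Lemma 1 and part 1 of Lemma 3. Also $\Delta\le\lambda_t(c_t+2\kappa)$, so part 3 gives $V^*-V^{\pi_t}\le\lambda_t(\bar U+2\kappa H)$.

**(b)** By induction $L_t\ge L_{t-1}$. With $u_t=U_t-U_{t-1}$, we have $L_t-L_{t-1}\ge\beta Pu_{t-1}$ for $t\ge2$. Lemma 2 gives
$$\mathrm{TV}(\pi_t,\pi_{t-1})\le u_t,\qquad\beta P^{\pi_t}u_{t-1}\le u_t .$$
Let $\zeta_t(s)=\sum_a\pi_t(a\mid s)\eta_{t-1}(s,a)$ and $w_t(s)=W_1(\zeta_t(s),\zeta_{t-1}(s))$. Convexity of $W_1$ gives
$$W_1\big(\eta_t(s,a),\eta_{t-1}(s,a)\big)\le\gamma Pw_t(s,a)\quad(t\ge2),\qquad w_t\le\gamma P^{\pi_t}w_{t-1}+Hu_t\quad(t\ge3).$$
Since $w_2\le H$ and $2H^2\gamma/\beta+H\le2H^2$, induction yields
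$$w_t\le2H^2u_t+H\gamma^{t-2}.$$
The sum in (b) is thus at most $H+\gamma(2H^2\bar U+H^2)\le H^2+2H^2\bar U$.

**(c)** On suboptimal actions, $L_t\ge\Delta/\lambda_t-2\kappa\to\infty$. On optimal actions, $L_t$ is nondecreasing and bounded. This proves the claim about $\pi_\infty$.

In the solved form, $\mathrm{Ch}_s(\pi_\infty,\pi_t)\to0$ by dominated convergence. Lemma 1 then gives convergence of $\eta^{\pi_t}(s)$, and integrating over the next state gives that of $\eta^{\pi_t}(s,a)$.

In the incremental form, (b) shows that $\eta_t$ has a pointwise limit $\eta_\infty$. Dominated convergence gives $\eta_\infty=\mathcal T^{\pi_\infty}\eta_\infty$, so $\eta_\infty=\eta^{\pi_\infty}$. □

## B PROOF FOR THE SAMPLE-BASED VERSION

Fix an optimal policy $\pi^*$. Hats denote quantities in the empirical model of round $t$. We write $\lesssim$ for inequality up to an absolute constant, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. Let
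$$b_t=\max_{s,a}\|\hat P_{t,s,a}-P_{s,a}\|_1,\qquad E_t=\{b_t\le1/(2H)\}.$$
Hoeffding's inequality, applied to all subsets of $\mathcal S$, gives $\Pr(b_t>x)\le2^SSA\,e^{-n_tx^2/2}$. By the choice of $n_t$,
$$\Pr(E_t^c)\le H^{-4}e^{-n_t/(16H^2)}\le\frac{16}{H^2n_t},\qquad\|Hb_t\|_2\le2^{-t}.\tag{6}$$

**Lemma 4.** *There are random variables $x_t\ge0$ with $\|x_t\|_2\lesssim\varepsilon_t$ such that, on $E_t$ and for every stationary $\pi$,*
$$\|V^*-V^\pi\|\le4x_t+\tfrac32\|\hat V^*-\hat V^\pi\|,\qquad Y_t:=\big\|(I-\beta P^{\pi^*})^{-1}(g_t)_{\pi^*}\big\|\le12x_t .$$

*Proof.* Let $\xi=\hat r-r+\gamma(\hat P-P)V^*$ and $\sigma^2(s,a)=\mathrm{Var}(R+\gamma V^*(s'))$. Put $Z=\max_{s,a}\sqrt{n_t}\,|\xi|/(\sigma+1)$. Since $n_t\ge H^2$, Bernstein's inequality gives $\Pr(Z>z)\le2SA\,e^{-z^2/(2+z)}$. Hence $\|Z\|_2\lesssim\log(2SA)$.

Expanding the variance and using $(Q^*)^2\ge(V^*)^2-2H\Delta$ gives
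$$\sigma^2\le\gamma P(V^*)^2-(V^*)^2+2H+2H\Delta .$$
Thus $(I-\gamma P^\pi)^{-1}(\sigma^2)_\pi\le4H^2$ for every $\pi$. By Cauchy–Schwarz,
$$(I-\gamma P^\pi)^{-1}|\xi|_\pi\le x_t:=3Z\sqrt{H^3/n_t}.$$
We have the identity
$$\hat V^\pi-V^\pi=(I-\gamma P^\pi)^{-1}\big[\xi+\gamma(\hat P-P)(\hat V^\pi-V^*)\big]_\pi .$$
On $E_t$ it yields
$$\|\hat V^\pi-V^\pi\|\le x_t+\tfrac12\|\hat V^\pi-V^*\|.\tag{7}$$

Taking $\pi=\pi^*$ gives $\|\hat V^{\pi^*}-V^*\|\le2x_t$, so $\hat V^*\ge V^*-2x_t$. Taking an empirically optimal $\pi$ gives $\hat V^*-V^*\le x_t+\frac12\|\hat V^*-V^*\|$. Hence $\|\hat V^*-V^*\|\le2x_t$, and (7) proves the first claim.

For the second, let $v=\hat V^*-\hat V^{\pi^*}$. Then $\|v\|\le4x_t$ and $(g_t)_{\pi^*}=(I-\gamma\hat P^{\pi^*})v$. Therefore
$$(I-\beta P^{\pi^*})^{-1}(g_t)_{\pi^*}=v+(I-\beta P^{\pi^*})^{-1}(\beta P^{\pi^*}-\gamma\hat P^{\pi^*})v .$$
The norm of the right side is at most $\big(1+2H(\beta-\gamma+b_t)\big)\|v\|\le3\|v\|$. □

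*Proof of Theorem 2.* We always have $Y_t\le2H^2$. Together with (6) and Lemma 4, this gives $\|Y_t\|_2\lesssim\varepsilon_t$. Consequently,
$$B:=2H\log A+\sum_{t\ge1}Y_t/\lambda_t\quad\text{satisfies}\quad\|B\|_2\lesssim H\log A .$$

Let $(L_t,U_t,\pi_t)$ be the solved form with the same penalties and the true kernel. Since $c_t\le\sum_{i\le t}g_i/\lambda_i$, Lemma 3 gives $U_t\le B$. The total churn of $(\pi_t)$ is therefore at most $2HB$.

The map $\operatorname{smin}$ is nonexpansive, so $\|\hat L_t-L_t\|\le\beta\|\hat L_t-L_t\|+b_tB$. Hence $\|\hat L_t-L_t\|\le2Hb_tB$. By (3), $\mathrm{TV}(\hat\pi_t,\pi_t)\le4Hb_tB$ at every state. Lemma 1 and the triangle inequality bound the length of $(\hat\pi_t)$ by
$$2HB+8HB\sum_{t\ge1}Hb_t .$$
By (6) and Cauchy–Schwarz, its expectation is $O(H^2\log A)$.

On $E_t$ we have $\hat U_t\le2B$. Part 3 of Lemma 3, applied in the empirical model, gives $\|\hat V^*-\hat V^{\hat\pi_t}\|\le2\lambda_tB$. By Lemma 4,
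$$\mathbb E\|V^*-V^{\hat\pi_t}\|\le4\,\mathbb Ex_t+3\lambda_t\mathbb EB+H\Pr(E_t^c)\lesssim t^2\varepsilon_t\log A .$$

Almost surely $B<\infty$ and $b_t\to0$. Since $L_t$ is nondecreasing and $U_t\le B$, the policies $\pi_t$ converge, and $\hat\pi_t$ has the same limit. The error bound shows that this limit is optimal. Lemma 1 gives convergence of the return laws. □

## C PROOFS OF THE LOWER BOUNDS

We first analyze a game in which actions are deleted. We then show that gaps at separated scales force any consistent procedure to play this game.

### C.1 The deletion game

A *tree* is a finite transition structure in which each state is reached by a unique history and all leaves have the same depth. Let $\mu^\pi$ be the law of the leaf reached by $\pi$.

A *schedule* is a sequence $\emptyset=D_0\subseteq\dots\subseteq D_T$ of sets of deleted state–action pairs that leaves at least one action at every state. A *response* chooses measures $m_j=y_j\mu^{\pi_j}$, where $y_j\ge0$, the policy $\pi_j$ avoids $D_j$, and $m_j$ depends only on $D_0,\dots,D_j$. Write
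$$\mathrm{var}(y)=\sum_j|y_j-y_{j-1}|.$$
We let the total mass $y_j$ vary so that the induction applies inside subtrees.

**Lemma 5.** *Fix $q\ge1$. For each $h\ge1$ there are a tree $G_h$ of depth $h$ with action set $\{0,1\}^q$, a random schedule of deterministic length, and a number $C_h\ge qh^2/625$ such that every response satisfies*
$$\mathbb E\sum_j\|m_j-m_{j-1}\|_1\ge C_h\big(y_0-2\,\mathbb E\,\mathrm{var}(y)\big).\tag{8}$$
*Each action in $G_h$ has at most $6qh^2$ successors.*

*Proof.* **Base case.** In $G_1$ the actions lead to distinct leaves. At step $j\le q$, toss a fair coin and delete the surviving actions whose $j$-th bit equals the outcome. The mass that must be removed has conditional mean $y_{j-1}/2\ge(y_0-\mathrm{var}(y))/2$. Thus (8) holds with $C_1=q/2$.

**Construction of $G_{h+1}$.** Put $C=C_h$, $n=\lceil2C/q\rceil+1$ and $N=qn$, so that $N\ge2C+1$. Each action at the new root leads uniformly to one of $N$ copies of $G_h$ that belong to this action alone.

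The schedule has $q$ phases. Phase $i$ splits the surviving root actions into two groups according to their $i$-th bit. It consists of $2n$ rounds, each with three parts.

1. Choose a group by a fair coin if both are present. Otherwise choose the remaining group.
2. Under each action of that group, activate one unused copy of $G_h$. Draw a fresh schedule for $G_h$ and execute it simultaneously in all active copies.
3. Take one more step. If both groups are present and the chosen group has now been chosen $n$ times, delete its actions at the root. Otherwise delete nothing.

Each group is chosen exactly $n$ times in a phase, so $N$ copies per action suffice.

**Cost of one round.** Condition on all earlier randomness and on the chosen group. Let $x_j(a)$ be the mass of $m_j$ below root action $a$. Let $x(a)$ be its value at the start of the round, and $v(a)$ its variation during part 2. Every copy below $a$ has mass exactly $x_j(a)/N$.

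The restriction of $(m_j)$ to an active copy is a response for $G_h$. By induction, its expected movement is at least $(C/N)(x(a)-2\,\mathbb Ev(a))$. Each of the other $N-1$ copies below $a$ moves by at least $v(a)/N$. Since $N-1\ge2C$, the expected movement below each chosen action is at least $(C/N)\,x(a)$.

Now average over the choice of group. Given the past, the round costs at least $(C/N)\,p\,y$ in expectation. Here $y$ is the total mass at the start of the round, and $p$ equals $1/2$ if both groups are present and $1$ otherwise.

**Summing over rounds.** Let $\Gamma$ be the sum of $p$ over all $2N$ rounds, so that $\Gamma\le2N$. Since $y\ge y_0-\mathrm{var}(y)$, the total expected cost is at least
$$(C/N)\,y_0\,\mathbb E\Gamma-2C\,\mathbb E\,\mathrm{var}(y).\tag{9}$$

Suppose the deletion in a phase occurs in round $\tau$, so that $n\le\tau<2n$. This phase contributes $\tau/2+(2n-\tau)=n+(2n-\tau)/2$ to $\Gamma$. Let $X$ be the simple random walk formed by its coins. Then $|X_\tau|=2n-\tau$. Optional stopping for the submartingale $|X|$, followed by Hölder's inequality, gives
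$$\mathbb E|X_\tau|\ge\mathbb E|X_n|\ge\frac{(\mathbb EX_n^2)^{3/2}}{(\mathbb EX_n^4)^{1/2}}\ge\sqrt{n/3}.$$
Hence $\mathbb E\Gamma\ge N\big(1+\frac1{4\sqrt n}\big)$. By (9), inequality (8) holds with
$$C_{h+1}=C_h\Big(1+\frac1{4\sqrt n}\Big).$$

**Growth.** Let $z_h=C_h/q\ge1/2$. Then $2z_h\le n\le6z_h$, so $\sqrt{z_h}/10\le z_{h+1}-z_h\le\sqrt{z_h}/4$. It follows that $1/25\le\sqrt{z_{h+1}}-\sqrt{z_h}\le1/8$. Therefore $h^2/625\le z_h\le h^2$ and $N\le6qh^2$. □

### C.2 From deletions to action gaps

Give each deletable pair the reward law $\mathrm{Bernoulli}(1-\theta(s,a))$. Let $\Theta$ be the set of $\theta$ with entries in $[0,1]$ and at least one zero at each state.

**Lemma 6.** *Let $f_t$ be continuous maps from $\Theta$ to a normed space. Let $K(\theta)$ be sets such that $\mathrm{dist}(f_t(\theta),K(\theta))\to0$ for every $\theta$. Fix $\delta\in(0,1)$ and finitely many schedules of length $T$.*

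*There are times $t_0<\dots<t_T$ and positive numbers $\alpha_1,\dots,\alpha_T$ with sum at most $\delta$ that have the following property. For each schedule put $\theta_j=\sum_{i\le j}\alpha_i\mathbf 1_{D_i}$, which has support $D_j$. Then there are points $m_j\in K(\theta_j)$, depending only on $D_0,\dots,D_j$, such that*
$$\|f_{t_j}(\theta_T)-m_j\|\le\delta\qquad(0\le j\le T).$$

*Proof.* Suppose $\alpha_1,\dots,\alpha_j$ are fixed. Then $\theta_j$ takes finitely many values. Choose $t_j$ larger than the earlier times, so that for each of these values some $m_j\in K(\theta_j)$ lies within $\delta/2$ of $f_{t_j}(\theta_j)$. By continuity there is $\delta_j\in(0,\delta]$ such that $f_{t_j}$ changes by at most $\delta/2$ within distance $\delta_j$ of each value. Set $\alpha_{j+1}=\min_{i\le j}\delta_i/T$. These choices ensure that $\|\theta_T-\theta_j\|\le\delta_j$ for every $j$. □

### C.3 Proof of Theorem 3

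Take $G_h$ with $q=\lfloor\log_2A\rfloor\ge\frac23\log A$ and $h=\lfloor H\rfloor-1\ge H/3$. Its root is $s_0$. Any actions beyond the first $2^q$ are exact copies of the first, and we merge their probabilities.

Internal states have the Bernoulli rewards above. Leaf $\ell$ pays $\frac12\pm o_\ell$ with equal probabilities and moves to its own absorbing state, which pays zero. This MDP is episodic. Choose the numbers $o_\ell\in(0,\frac12)$ so that different leaves give disjoint sets of possible returns from $s_0$. This is possible because each choice excludes finitely many values.

The return then identifies the leaf. Also, leaf $\ell$ and its absorbing state have total occupancy $\gamma^h\mu^\pi(\ell)$, and $\gamma^h\ge1/e$. Hence both $\rho^{\rm ret}$ and $\rho^{\rm occ}$ satisfy
$$\rho_{s_0}(\pi,\pi')\ge\|\mu^\pi-\mu^{\pi'}\|_1/(2e).\tag{10}$$

Let $f_t(\theta)=\mathbb E_\theta\mu^{\pi_t}$, which is continuous by regularity. Let $K(\theta)$ be the set of leaf laws of policies that avoid $\operatorname{supp}\theta$. This set is convex, because in a tree the conditional action probabilities of a mixture of policies define a policy with the same leaf law.

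All leaves have the same depth and the same mean reward, so $\Delta=\theta$ at internal states. Thus $V^*(s_0)-V^\pi(s_0)$ is at least a positive multiple, depending on $\theta$, of the probability that $\pi$ uses $\operatorname{supp}\theta$. Redirecting those actions changes $\mu^\pi$ by at most twice this probability in $\ell_1$. Consistency and convexity therefore give $\mathrm{dist}(f_t(\theta),K(\theta))\to0$.

Apply Lemma 6 to the schedules of Lemma 5. The points $m_j$ form a response with $y_j\equiv1$. By (8), some schedule has $\sum_j\|m_j-m_{j-1}\|_1\ge C_h$. Let $\theta=\theta_T$ for that schedule. The triangle inequality and Jensen's inequality give
$$\mathbb E_\theta\sum_t\|\mu^{\pi_t}-\mu^{\pi_{t-1}}\|_1\ge\sum_j\|f_{t_j}(\theta)-f_{t_{j-1}}(\theta)\|_1\ge C_h-2T\delta .$$
Finally, $C_h/(2e)\ge2\cdot10^{-5}H^2\log A$. Take $\delta$ small and use (10). □

### C.4 Proof of Theorem 4

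Both actions at $s_0$ pay zero and lead to the root of a deterministic binary tree with $h$ levels of decision states. These $2^h-1$ states have the Bernoulli rewards of Section C.2. At the last level, one action leads to a safe state that pays $1/2$. The other leads to a risky state that pays $\mathrm{Bernoulli}(1/2)$. Both states lead to an absorbing state that pays zero. The optimal actions at decision states are exactly those with $\theta=0$.

Define one schedule recursively. For a single level, delete the risky action. For $h+1$ levels, run the schedule in the left subtree, delete the left action at the root, and then run the schedule in the right subtree.

Let $p_j$ be the probability that the policy uniform on the undeleted actions reaches the risky state. Put $v_h=\sum_j|p_j-p_{j-1}|$. The left subtree has weight $1/2$ while its schedule runs, and the right subtree has weight $1$ during its own. Hence $v_1=1/2$ and $v_{h+1}\ge\frac32v_h$.

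With the rewards at $\theta=0$, the corresponding return laws from $s_0$ have total $W_1$-movement
$$\gamma^{h+1}v_h/2\ge\tfrac19(3\gamma/2)^h .$$
For a fixed policy, parameters with $\|\theta\|\le\delta$ change the return law by at most $h\delta$ in $W_1$.

Identify laws with their distribution functions in $L^1[0,H]$, where the norm distance is $W_1$. Apply Lemma 6 with $f_t(\theta)=\mathbb E_\theta\eta_t(s_0,a_0)$, and with $K(\theta)$ the singleton containing the return law of the uniform optimal policy. As in Section C.3, the expected length at $\theta_T$ is at least $\frac19(3\gamma/2)^h-2T(h+1)\delta$. Take $\delta$ small. □

## D PROOFS FOR CONTINUOUS ACTIONS

### D.1 Proof of Proposition 1

For $j\ge1$ let $Z_j=[-1,-1+l_j]\cup[1-l_j',1]$. Here $(l_j,l_j')$ equals $4^{-j}(1,2)$ for even $j$ and $4^{-j}(2,1)$ for odd $j$. These sets decrease to $\{-1,1\}$. We construct
$$\Delta(a)=\sum_{i\ge1}\alpha_i\,\mathrm{dist}(a,Z_i),\qquad\alpha_i>0,\quad\sum_i\alpha_i\le\tfrac14 .$$

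Once $\alpha_1,\dots,\alpha_j$ are fixed, the $j$-th partial sum vanishes exactly on $Z_j$. Choose $t_j>t_{j-1}$ so that its Gibbs law at temperature $\lambda_{t_j}$ is within $1/j$ of $\mathrm{Unif}(Z_j)$ in total variation. Require the later coefficients to sum to less than $\lambda_{t_j}/j$. Then the law proportional to $e^{-\Delta(a)/\lambda_{t_j}}da$ is within $2/j$ of $\mathrm{Unif}(Z_j)$.

The start state pays zero and leads to a state where action $a$ pays $\frac12-\Delta(a)\pm\frac{1+a}8$ with equal probabilities. That state leads to an absorbing state that pays zero. Under $\pi_{t_j}$, the law of the middle reward tends to
$$(1-p)\,\delta_{1/2}+\tfrac p2\,(\delta_{1/4}+\delta_{3/4}),$$
with $p=2/3$ along even $j$ and $p=1/3$ along odd $j$. So $\eta_t$ has two distinct limit points at the start state. □

### D.2 Proof of Theorem 5

Let $\mathcal P(s)$ be the set of laws of $(s_k,a_k)_{k\ge0}$ from $s$ under history-dependent policies. It is described by $s_0=s$ and the identities
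$$\mathbb E\big[F(s_0,\dots,a_k)\big(f(s_{k+1})-Pf(s_k,a_k)\big)\big]=0$$
for continuous $F$ and $f$. These conditions are weakly closed, so $\mathcal P(s)$ is compact. By weak continuity of $P^R$ and discounting, the return law is a continuous function of $p\in\mathcal P(s)$.

Write $J_p(f)=\mathbb E_p\sum_k\gamma^kf(s_k,a_k)$. The Bellman optimality operator preserves continuous functions, so $\Delta$ is continuous. Define
$$\Phi(s,\omega)=\max\{J_p(\phi):p\in\mathcal P(s),\ J_p(\Delta)=0\}.\tag{11}$$

We use the following selection theorem (Bertsekas & Shreve, 1978, Proposition 7.33). If $f$ is upper semicontinuous on a closed subset of $\mathcal S\times\mathcal A$ with nonempty sections, then its maximum over each section is upper semicontinuous in $s$ and is attained by a Borel selector.

**Lemma 7.** *For each $\omega$, some deterministic stationary policy $\pi^\omega$ attains (11) at every $s$. There is a Borel set $\mathcal G$ of pairs $(s,\omega)$ on which the maximizer in (11) is unique, and $\Pr((s,\omega)\in\mathcal G)=1$ for every $s$.*

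*Proof.* By the selection theorem, the map
$$f\mapsto\max_{a:\,\Delta(\cdot,a)=0}(\phi+\gamma Pf)(\cdot,a)$$
is a contraction on bounded upper semicontinuous functions. Let $\pi^\omega$ be a Borel selector at its fixed point. Iterating the fixed-point equation bounds $J_p(\phi)$ for every feasible $p$, with equality for $\pi^\omega$. So the fixed point is $\Phi(\cdot,\omega)$, and $\pi^\omega$ attains it.

The function $\Phi$ is Borel in $s$, and continuous and convex in $\omega$. Let $\mathcal G$ be the Borel set on which all partial derivatives $\partial\Phi/\partial\omega_i$ exist. A convex function of one variable is differentiable almost everywhere. By Fubini's theorem, each $s$-section of $\mathcal G$ has probability one.

Every maximizer $p$ gives a subgradient $2^{-i}J_p(\phi_i)$ in coordinate $i$. On $\mathcal G$, all maximizers therefore have the same $J_p(\phi_i)$ for every $i$, and hence the same occupancy measure. The occupancy of $\pi^\omega$ is concentrated on its graph. Thus every maximizer satisfies $a_k=\pi^\omega(s_k)$ almost surely for all $k$, which determines $p$. □

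*Proof of Theorem 5.* Fix $\omega$ and put
$$\Phi_\lambda(s)=\frac{V^\lambda(s)-V^*(s)}{\lambda}=\max_{p\in\mathcal P(s)}J_p(\phi-\Delta/\lambda).$$
Then $-H\le\Phi\le\Phi_\lambda\le H$, and $\Phi_\lambda$ is nondecreasing in $\lambda$. Also $(Q^\lambda-V^*)/\lambda=\phi-\Delta/\lambda+\gamma P\Phi_\lambda$. Since $\lambda_t\le\lambda_{t-1}$, condition (5) gives numbers $\delta_t\to0$ such that
$$\Phi_{\lambda_t}\le(\phi-\Delta/\lambda_t)_{\pi_t}+\gamma P^{\pi_t}\Phi_{\lambda_{t-1}}+\delta_t .$$

Let $p_t\in\mathcal P(s)$ be the law obtained by playing $\pi_t,\pi_{t-1},\dots,\pi_1$, and then $\pi_1$ forever. Iterate the last inequality $m=\lfloor t/2\rfloor$ times. Because $\lambda_{t-k}\le\lambda_m$ for $k<m$,
$$\Phi(s,\omega)+\frac1{\lambda_m}\,\mathbb E_{p_t}\sum_{k<m}\gamma^k\Delta(s_k,a_k)\le J_{p_t}(\phi)+o(1).$$
Hence $J_{p_t}(\Delta)\to0$ and $\liminf_tJ_{p_t}(\phi)\ge\Phi(s,\omega)$. Every limit point of $(p_t)$ is thus a maximizer in (11). For $(s,\omega)\in\mathcal G$, compactness and Lemma 7 show that $p_t$ converges to the trajectory law of $\pi^\omega$.

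The law $\zeta_t(s)=\int\eta_{t-1}(s,a)\,\pi_t(da\mid s)$ is within $H\gamma^{t-1}$ of the return law of $p_t$ in $W_1$. So $w_t(s):=W_1(\zeta_t(s),\eta^{\pi^\omega}(s))\to0$ on $\mathcal G$. Moreover,
$$W_1\big(\eta_t(s,a),\eta^{\pi^\omega}(s,a)\big)\le\gamma Pw_t(s,a).$$
Fix $(s,a)$. By Fubini's theorem, almost every $\omega$ has $(s',\omega)\in\mathcal G$ for $P_{s,a}$-almost every $s'$. Dominated convergence proves the first claim.

If $P$ is continuous in total variation, the functions $Pw_t$ are equicontinuous, since $0\le w_t\le H$. Almost surely they tend to zero on a countable dense set, and therefore uniformly.

Finally, in iteration (4) the error $a_t=\|Q_t-Q^{\lambda_t}\|$ satisfies
$$a_t\le\gamma\big(a_{t-1}+H(\lambda_{t-1}-\lambda_t)\big).$$
If $\lambda_{t-1}/\lambda_t\to1$, this implies $a_t/\lambda_t\to0$. For a greedy policy the left side of (5) is at most $2a_t$, so (5) holds. □
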